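# Automata Learning without Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urbat and Schröder extended Angluin's $\mathsf L^*$ algorithm to Noetherian $F$-automata in a category, provided that the type functor $F$ has a right adjoint. We give a learning algorithm for every functor that has *cobases*, the standard condition for minimizing $F$-automata. It uses the same queries, returns the minimal automaton, and takes a number of steps linear in the height of the target. The number of equivalence queries is bounded in terms of chains of subobjects alone. The result covers ordered tree automata, nominal tree automata with binders, and all sifted-colimit-preserving functors on varieties. By duality, it also covers coalgebras beyond $\mathbf{Set}$. Some substitute for adjointness is necessary: we exhibit a functor that satisfies all the earlier assumptions not involving the adjoint, but whose Noetherian minimal automata cannot be learned.

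## 1 Introduction

In active automata learning, a learner reconstructs an automaton from a teacher's answers to membership and equivalence queries. Angluin's $\mathsf L^*$ algorithm [4] solves this problem for deterministic automata, and its many variants have prompted a search for a common categorical form. Urbat and Schröder [17] found one for the $F$-automata of Arbib and Manes [5], given by morphisms
$$\delta_Q\colon FQ\to Q,\qquad i_Q\colon I\to Q,\qquad f_Q\colon Q\to O .$$
Their main theorem [17, Theorem 4.12] states that a generalized $\mathsf L^*$ algorithm learns every Noetherian $F$-automaton. It requires a right adjoint $G$ of $F$, along with several preservation properties. This excludes even tree automata, and they name the relaxation of adjointness as a problem for further work.

We solve this problem. A functor $F$ *has cobases* if it preserves quotients and, for every $f\colon FX\to Y$, there is a coarsest quotient $e$ of $X$ such that $f$ factors through $Fe$. Our main result (Theorem 4.7) is as follows.

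> If $F$ has cobases, then every reachable Noetherian $F$-automaton can be learned. If its posets of subobjects and quotients have heights $m$ and $n$, the learner needs at most $m+1$ equivalence queries and $2m+n$ updates of its table.

For left adjoints, reachability is not needed. We thus recover the conclusion of [17] from fewer assumptions and with sharper bounds (Remark 4.9). In categories with a zero object, cobases are necessary for minimal automata to exist in general (Theorem 3.7). Without cobases, learning can be impossible even when the minimal automaton exists (Theorem 4.13).

The main obstacle is that the tests of [17] are quotients of the final cochain of $O\times G$, which is no longer available. We use derived operations as tests and identify rows by taking a cobase of the table. This identification need not extend to a quotient of the target, so the earlier termination argument fails. We replace it by showing that a table that is closed under sufficiently deep tests already reaches the whole minimal automaton.

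**Related work.** The closest work is by van Heerdt, Kappé, Rot, Sammartino and Silva [12], who give an abstract learning scheme without adjoints. Its tests are morphisms out of the unknown automaton, and it assumes that a test repairing each inconsistency is supplied. They realize such tests by membership queries for a class of set functors. We construct the tests over general base categories. From [12] we take the use of recursive coalgebras as counterexamples, and the measurement of their progress by subobjects of the target.

Cobases were used for minimization in [11] and are dual to the bases used in [8]. The link between minimization and preservation of cointersections goes back to Adámek and Trnková [1, 3]. Colcombet, Petrişan and Stabile [10] and Aristote [6] learn functorial word automata. Aristote and Petrişan [7] treat tree automata in monoidal categories, whereas our algorithm uses no monoidal structure. Barlocco, Kupke and Rot [8] learn set coalgebras; see Remark 5.3.

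## 2 Preliminaries

We write composition as juxtaposition.

**Factorization systems.** Let $(\mathcal E,\mathcal M)$ be a proper factorization system, so that $\mathcal E$ consists of epimorphisms (*quotients*) and $\mathcal M$ of monomorphisms (*subobjects*). The two factors of $f$ are denoted by $\operatorname{coim}f\in\mathcal E$ and $\operatorname{im}f\in\mathcal M$. The class $\mathcal E$ is closed under coproducts, and $gf\in\mathcal E$ implies $g\in\mathcal E$ [2, Chapter 14].

**Comparing morphisms.** For $f,g$ with a common domain, write $f\le g$ if $f$ factors through $\operatorname{coim}g$. Write $f\approx g$ if $f\le g\le f$. In $\mathbf{Set}$, $f\le g$ means $\ker g\subseteq\ker f$. Quotients related by $\approx$ differ by an isomorphism. By diagonal fill-in, $\le$ is a preorder with the following properties.

- **(P1)** $hg\le g$, and $hg\approx g$ if $h\in\mathcal M$.
- **(P2)** $f\le g$ implies $fx\le gx$, and conversely if $x\in\mathcal E$.
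- **(P3)** $\langle f_i\rangle_i\le g$ iff $f_i\le g$ for all $i$.
- **(P4)** If $f\le g$ and $gx=gy$, then $fx=fy$.

**Noetherian objects.** As in [17], an object is *Noetherian* if it has no infinite strictly ascending chain of subobjects, and none of quotients (ordered by $\le$). The *height* of a poset is the supremum of the numbers of strict inequalities in its finite chains.

**Recursive coalgebras.** A coalgebra $\sigma\colon S\to KS$ for an endofunctor $K$ is *recursive* if for every algebra $\alpha_B\colon KB\to B$ there is a unique $s_B\colon S\to B$ with $s_B=\alpha_B\,Ks_B\,\sigma$. We put $\bar s_B=\alpha_B\,Ks_B$, so that $s_B=\bar s_B\sigma$. Every algebra homomorphism $h\colon B\to B'$ satisfies $hs_B=s_{B'}$ and $h\bar s_B=\bar s_{B'}$. Finite coproducts of recursive coalgebras are recursive.

## 3 Automata and Cobases

**Notation 3.1.** Throughout, $\mathscr D$ is a category with finite products, finite coproducts and a proper factorization system. We fix objects $I,O$ and an endofunctor $F$ with $F(\mathcal E)\subseteq\mathcal E$ such that $F_I=I+F$ has an initial algebra $(A,\alpha_A)$. The morphisms $j_N\colon F_I^N0\to A$ are given by $j_{N+1}=\alpha_A\,F_Ij_N$.

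**Definition 3.2 (Automaton [5, 17]).** An *automaton* $Q$ is an algebra $\alpha_Q=[i_Q,\delta_Q]\colon F_IQ\to Q$ with an output morphism $f_Q\colon Q\to O$. Homomorphisms of automata are algebra homomorphisms that preserve outputs.

Let $e_Q\colon A\to Q$ be the unique algebra homomorphism. Then $Q$ *accepts* the language $L_Q=f_Qe_Q\colon A\to O$. It is *reachable* if $e_Q\in\mathcal E$. It is *minimal* if it is reachable and receives a unique homomorphism from each reachable automaton accepting $L_Q$. The minimal automaton for $L$, if it exists, is denoted by $\mathsf{Min}(L)$.

**Definition 3.3 (Cobase, cf. [11]).** An endofunctor $K$ *has cobases* if $K(\mathcal E)\subseteq\mathcal E$ and for every $f\colon KX\to Y$ there is a quotient $K^*f$ of $X$ such that
$$f\le Ke\iff K^*f\le e\qquad\text{for all quotients $e$ of $X$.}$$
The operation $K^*$ is then monotone.

**Lemma 3.4.** *For $x\colon X'\to X$ one has $K^*(f\,Kx)\le (K^*f)\,x$, with $\approx$ if $x\in\mathcal E$.*

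We call $K$ *stable* if it has cobases and $\approx$ holds for all $f$ and $x$. The functor $X\mapsto X\times X$ on $\mathbf{Set}$ is not stable, since separating two elements of $X'$ may require a second argument outside $X'$.

**Proposition 3.5.**

1. *Constant functors and $\mathcal E$-preserving left adjoints are stable.*
2. *Functors with cobases are closed under binary coproducts and composition, and so are stable functors. Moreover, $(KK')^*f\approx K'^*(K^*f)$.*
3. *In the monoidal categories $\mathbf{Set}$, $\mathbf{Pos}$, $\mathbf{JSL}$, $\mathbb K\text{-}\mathbf{Vec}$ and $\mathbf{Nom}$ of [17, Table 1], with $\mathcal E$ the surjections, functors with cobases are closed under $\otimes$.*

**Example 3.6.**

1. Polynomial functors of finite signatures have cobases in these five categories. Their automata are classical, ordered, semilattice, weighted and nominal tree automata.
2. Name abstraction $[\mathbb A](-)$ on $\mathbf{Nom}$ is a left adjoint [15]. Hence $FX=X\times X+[\mathbb A]X$ has cobases. For $I=\mathbb A$, its automata read $\lambda$-terms modulo $\alpha$-equivalence.
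3. On a cocomplete cowellpowered category, every functor that preserves quotients and their wide pushouts (*cointersections*) has cobases [11, Theorem 4.8]. This includes all finitary set functors. On a variety with $\mathcal E$ the surjections, it includes all functors preserving sifted colimits, i.e. filtered colimits and reflexive coequalizers [3], [11, Remark 4.9].
4. In particular, all finitary functors on $\mathbb K\text{-}\mathbf{Vec}$ have cobases, since reflexive coequalizers split there. An example is the divided square, whose algebras are quadratic maps.

The next result is a form of the classical minimization theorem [1, 3, 11]. We include a proof because it explains the choice of hypothesis.

**Theorem 3.7.**

1. *If $F$ has cobases and $\mathscr D$ has countable products, then every language has a minimal automaton.*
2. *Suppose that every object $X$ admits a morphism $1\to X$, as happens when $\mathscr D$ has a zero object. If, for all $I$ and $O$, the initial algebra $A$ exists and every language has a minimal automaton, then $F$ has cobases.*

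## 4 A Categorical $\mathsf L^*$ Algorithm without Adjoints

**Assumption 4.1.** Except in Theorem 4.13, $F$ has cobases. We fix an unknown automaton $Q$ and put $L=L_Q$. We regard $A$ as an automaton with output $L$.

A morphism into $A$ has *depth at most $N$* if it factors through $j_N$. The teacher answers two kinds of queries.

1. *Membership queries.* Given $x\colon X\to A$ of finite depth, the teacher returns $Lx$.
2. *Equivalence queries.* Given an automaton $H$, the teacher confirms $L_H=L$ or returns a *counterexample*. This is a recursive $F_I$-coalgebra $(C,\gamma)$ whose induced morphism $c_A\colon C\to A$ satisfies $L_Hc_A\ne Lc_A$.

Membership queries give the same information as in [17], where $Lj_N$ is the observation table of a pair of identities. If $L_H\neq L$, then $(A,\alpha_A^{-1})$ is always a counterexample. If the $j_N$ are jointly epic, as for finitary $F$ on a cocomplete category, then so is some $F_I^N0$. The counterexamples of [17] are recursive under the assumptions made there [17, Appendix].

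Recall that $\mathsf L^*$ keeps a prefix-closed set $S$ of words and a set of suffixes. It tabulates $L$ with rows indexed by $\{\varepsilon\}\cup S\Sigma$ and columns indexed by the suffixes, and it merges equal rows. We replace $S$ by a recursive coalgebra and the suffixes by a derived operation.

**Definition 4.2 (Test).** A *test* $t=(K,\kappa)$ consists of a functor $K$ with cobases and morphisms $\kappa_B\colon KB\to B$, natural in the $F_I$-algebra $B$. For an automaton $B$ and $x\colon X\to B$, put
$$\operatorname{row}_t(x)=K^*(f_B\,\kappa_B\,Kx).$$
A test $t'$ *refines* $t$ if $\operatorname{row}_t(x)\le\operatorname{row}_{t'}(x)$ for all such $x$.

**Example 4.3.** The trivial test is $t_0=(\mathrm{Id},\mathrm{id})$. Put $P=\mathrm{Id}+F_I$. The *successor* of $t=(K,\kappa)$ is
$$t^+=\bigl(KP,\ \kappa_B\,K[\mathrm{id},\alpha_B]\bigr).$$
The *canonical tests* are $t_0$ and $t_{k+1}=t_k^+$. For word automata, $\operatorname{row}_{t_k}$ identifies two words iff no suffix of length at most $k$ separates them.

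The algorithm maintains a *pair* $(S,t)$, consisting of a recursive $F_I$-coalgebra $(S,\sigma)$ and a test $t=(K,\kappa)$ that refines $t_0$.

**Definition 4.4 (Observation table).** The *observation table* of $(S,t)$ is
$$KF_IS\xrightarrow{K\bar s_A}KA\xrightarrow{\kappa_A}A\xrightarrow{L}O .$$
Its cobase is denoted by $r=\operatorname{row}_t(\bar s_A)\colon F_IS\twoheadrightarrow H$. The pair is *closed* if $r\sigma\in\mathcal E$. A closed pair is *consistent* if $r\le F_I(r\sigma)$.

For the canonical tests, and for those of Example 4.10, the table is a membership query whenever $s_A$ has finite depth.

**Definition 4.5 (Hypothesis).** The *hypothesis* of a closed and consistent pair is the automaton $H$ determined by
$$\alpha_H\,F_I(r\sigma)=r,\qquad f_H\,r=L\bar s_A .$$
The morphism $f_H$ exists because $t$ refines $t_0$.

Defects of a pair are repaired by two procedures.

> **Extend $S$**
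>
> **Input:** a pair that is not closed.
>
> (0) Choose $\sigma_0\colon S\to S'$ and $\sigma_1\colon S'\to F_IS$ with $\sigma=\sigma_1\sigma_0$ and $\operatorname{im}(r\sigma)\subsetneq\operatorname{im}(r\sigma_1)$.
>
> (1) Replace $(S,\sigma)$ by $(S',(F_I\sigma_0)\,\sigma_1)$.

> **Extend $t$**
>
> **Input:** a closed pair that is not consistent.
>
> (0) Choose a test $t'$ refining $t$ with $\operatorname{row}_{t'}(\bar s_A)\,\sigma\not\le r\sigma$.
>
> (1) Replace $t$ by $t'$.

**Lemma 4.6.** *The choices $(\sigma_0,\sigma_1)=(\sigma,\mathrm{id})$ and $t'=t^+$ are always valid. For every choice, the coalgebra $S'$ is recursive, and its induced morphisms are $s'_B=\bar s_B\sigma_1$.*

> **Cobase $\mathsf L^*$ Algorithm**
>
> (0) Put $S=0$ and $t=t_0$.
>
> (1) If $(S,t)$ is not closed, extend $S$ and go to (1).
>
> (2) If $(S,t)$ is not consistent, extend $t$ and go to (1).
>
> (3) Submit the hypothesis $H$. If $L_H=L$, return $H$.
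>
> (4) Replace $S$ by $S+C$, where $C$ is the counterexample, and go to (1).

Let $m$ and $n$ be the heights of the posets of subobjects and of quotients of $Q$. They may be infinite, and the learner does not know them.

**Theorem 4.7.** *Let $Q$ be reachable and Noetherian. Then Cobase $\mathsf L^*$ with canonical tests terminates and returns $\mathsf{Min}(L)$, for all counterexamples and all choices in "Extend $S$". Moreover:*

1. *$S$ is changed at most $m$ times. Hence there are at most $m+1$ equivalence queries.*
2. *$t$ is changed at most $m+n$ times.*
3. *If all counterexamples have depth at most $d$, then all membership queries have depth at most $d+2m+n+1$.*

*Proof sketch.* Every change of $S$ enlarges the image of $s_Q$ in $Q$. If $(S,t_k)$ is closed, then everything reached from $F_IS$ in $j$ steps is represented in $S$ up to the test $t_{k-j}$. When $j$ and $k-j$ are both large, $S$ therefore covers the minimal automaton, and this forces consistency. ∎

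Canonical tests can be exponentially large. Smaller ones may be chosen freely under either of two conditions.

**Theorem 4.8.** *Let $Q$ be Noetherian, but not necessarily reachable. Suppose that*

1. *the functors of all chosen tests are stable, or*
2. *all subobjects of $Q$ are Noetherian.*

*Then every run of Cobase $\mathsf L^*$ terminates and returns $\mathsf{Min}(L)$, and $S$ is changed at most $m$ times. In case 1, $t$ is changed at most $n$ times.*

Condition 2 is automatic in the five categories of Proposition 3.5(3); see the description of their Noetherian objects in [17, Example 4.14].

**Remark 4.9.** If $F$ has a right adjoint $G$, the functors $P^k$ of the canonical tests are stable. Theorem 4.8 then gives the conclusion of [17, Theorem 4.12] for every Noetherian $Q$. The bound on counterexamples improves from $m+n$ to $m$, and the bound on all updates from $2m+2n$ to $m+n$. We do not need the following assumptions of [17]:

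- that $F_I$ preserves subobjects and their intersections;
- that $O\times G$ preserves quotients;
- that $0\to I$ lies in $\mathcal M$ and $O\to1$ lies in $\mathcal E$.

In varieties, the table can be kept as narrow as Angluin's.

**Example 4.10 (Contexts).** Let $\mathscr D$ be a finitary variety with free functor $\Phi$, and let $F$ preserve sifted colimits. A *one-step context* consists of $w\in F_I\Phi\{1,\dots,p\}$, a position $i$, and elements $a_l\in A$ for $l\ne i$. It acts on an $F_I$-algebra $B$ by $b\mapsto\alpha_B(F_I\beta(w))$, where the homomorphism $\beta$ sends $i$ to $b$ and each $l\neq i$ to $e_B(a_l)$. A *context* is a composite of one-step contexts.

A finite set $W$ of contexts containing the identity yields a test $t_W$ with $KX=\Phi(W\times X)$ and $\kappa_B(c,b)=c(b)$. Its table has one column for each $c\in W$. The kernel of $r$ is the largest congruence on $F_IS$ contained in equality of rows. The test $t_{\{\mathrm{id}\}}$ has the same row quotients as $t_0$.

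**Proposition 4.11.** *In this setting, "Extend $t$" can always be performed by adding a single context. If $Q$ is finite, the resulting algorithm uses at most $|Q|+1$ columns.*

**Example 4.12.** For finite signatures in $\mathbf{Set}$, one can add one tree in "Extend $S$" and the subtrees of a counterexample in Step (4). This gives a polynomial-time learner in the style of Sakakibara [16].

In $\mathbf{Nom}$, $m$ is the number of orbits of $Q$. Languages of $\lambda$-terms are therefore learned with at most $m+1$ equivalence queries, whatever the size $k$ of the supports. For nominal word automata, the analysis of [14] gives $O(mk\log k)$ such queries.

We finally show that adjointness cannot simply be deleted from the theorem of [17]. Let $\mathscr D$ be the category of torsion-free abelian groups with the (surjective, injective) factorization system. Put $I=O=\mathbb Z$, and let $FX$ be the free abelian group on the set $X$. The category is complete and cocomplete, and $F$ and $F_I$ preserve filtered colimits, surjections, injections and intersections. All assumptions of [17] that do not mention $G$ hold. All subobjects of $\mathbb Z^2$ are Noetherian, because a proper torsion-free quotient has smaller rank.

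**Theorem 4.13.** *For these data there are $2^{\aleph_0}$ pairwise inequivalent minimal automata with state object $\mathbb Z^2$, of which any deterministic learner identifies only countably many. This holds even for non-computable learners, against the teacher who returns the counterexample $F_I^N0$ with $N$ least.*

## 5 Learning Monad Algebras and Coalgebras

**Monad algebras.** Let $\mathbf T$ be a quotient-preserving monad, and fix a class of *finite* objects closed under subobjects and quotients. An automata presentation $(F,\delta)$ of $\mathbf TI$ [17, Definition 5.7] turns a language $L\colon TI\to O$ into its linearization $Le_{TI}\colon A\to O$. By [17, Theorem 5.14], a language recognized by a finite $\mathbf T$-algebra has a finite syntactic algebra, whose $F$-automaton is the minimal automaton of the linearization. Theorem 4.7 gives:

**Corollary 5.1.** *If $F$ has cobases and finite objects are Noetherian, then Cobase $\mathsf L^*$, run on the linearization of a recognizable language, returns the $F$-automaton of its syntactic algebra.*

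This applies to the polynomial presentation of stabilization algebras in $\mathbf{Pos}$, which is used for cost functions in [17] and is not adjoint.

**Coalgebras.** Our conditions on $\mathscr D$ are self-dual. Let $\mathscr C$ satisfy them, and let $B$ be an endofunctor on $\mathscr C$ with a final coalgebra $\nu B$. Say that $B$ *has bases* if $B^{\mathrm{op}}$ has cobases. This holds if $\mathscr C$ is complete and wellpowered, $\mathcal M$ is the class of monomorphisms, and $B$ preserves wide intersections [8, Proposition 12].

Take $\mathscr D=\mathscr C^{\mathrm{op}}$, $F=B^{\mathrm{op}}$ and $I$ initial in $\mathscr D$. Automata are then pointed coalgebras $O\to Q\to BQ$, and languages are behaviours $O\to\nu B$. Membership queries observe the finite approximations $O\to B^N1$. Theorems 4.7 and 4.8 give:

**Corollary 5.2.** *Let $B$ have bases and let $Q$ be a Noetherian pointed coalgebra. Suppose that $Q$ is a subcoalgebra of $\nu B$, or that all its quotients are Noetherian. Then Cobase $\mathsf L^*$ with canonical tests returns the least subcoalgebra of $\nu B$ containing the behaviour of the point. If the poset of quotients of $Q$ has height $n$, it asks at most $n+1$ equivalence queries.*

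**Remark 5.3.** The algorithm of [8] is stated for set functors that preserve preimages and intersections. Its learner selects states of the target and asks for their successors, and it gets stuck in $\mathbf{Nom}$ [17, Remark 4.16]. Corollary 5.2 observes only the behaviour of the point. It covers finite transition systems and Markov chains, as well as real-weighted systems, whose functor does not preserve preimages. It also covers orbit-finite coalgebras for $2\times[\mathbb A,\mathcal P_f(-)]$ on $\mathbf{Nom}$. For finitary set functors, counterexamples of finite depth exist [18]. On the other hand, [8] is parametric in a logic, while we learn up to behavioural equivalence.

## 6 Conclusions and Future Work

The condition that allows $F$-automata to be minimized also allows Noetherian ones to be learned. One algorithm thus covers adjoint automata, tree automata and coalgebras. As in [17], the general bounds count steps, not running time. An implementation must represent tables finitely and compute their cobases. Proposition 4.11 provides small tests in varieties, and it would be useful to have a counterpart for coalgebras.

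## References

1. J. Adámek. Realization theory for automata in categories. *J. Pure Appl. Algebra* 9 (1977).
2. J. Adámek, H. Herrlich, G. Strecker. *Abstract and Concrete Categories.* Wiley, 1990.
3. J. Adámek, V. Trnková. *Automata and Algebras in Categories.* Kluwer, 1990.
4. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75 (1987).
5. M. Arbib, E. Manes. Adjoint machines, state-behavior machines, and duality. *J. Pure Appl. Algebra* 6 (1975).
6. Q. Aristote. Active learning of deterministic transducers with outputs in arbitrary monoids. arXiv:2410.01590.
7. Q. Aristote, D. Petrişan. Learning bottom-up tree automata valued in monoidal categories. Cited after [13].
8. S. Barlocco, C. Kupke, J. Rot. Coalgebra learning via duality. FoSSaCS 2019. arXiv:1902.05762.
9. V. Capretta, T. Uustalu, V. Vene. Recursive coalgebras from comonads. *Inf. Comput.* 204 (2006).
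10. T. Colcombet, D. Petrişan, R. Stabile. Learning automata and transducers: a categorical approach. CSL 2021.
11. G. van Heerdt, T. Kappé, J. Rot, M. Sammartino, A. Silva. Tree automata as algebras: minimisation and determinisation. CALCO 2019. arXiv:1904.08802.
12. G. van Heerdt, T. Kappé, J. Rot, M. Sammartino, A. Silva. A categorical framework for learning generalised tree automata. CMCS 2022. arXiv:2001.05786.
13. B. Kocsis, R. Koenders, J. Moerman, J. Rot. Complete test suites for effectful automata. arXiv:2611.26535.
14. J. Moerman, M. Sammartino, A. Silva, B. Klin, M. Szynwelski. Learning nominal automata. POPL 2017.
15. A. Pitts. *Nominal Sets.* Cambridge University Press, 2013.
16. Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoret. Comput. Sci.* 76 (1990).
17. H. Urbat, L. Schröder. Automata learning: an algebraic approach. LICS 2020. arXiv:1911.00874.
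18. J. Worrell. On the final sequence of a finitary set functor. *Theoret. Comput. Sci.* 338 (2005).

## A Appendix: Proofs and Details

Since $F_I$ preserves quotients, we have three elementary facts.

- **(A1)** If a quotient $b$ of an automaton $B$ satisfies $b\alpha_B\le F_Ib$ and $f_B\le b$, then its codomain carries an automaton structure that makes $b$ a homomorphism.
- **(A2)** If $R$ is reachable, $L_R=L_M$ and $e_M\le e_R$, then the morphism $h$ with $e_M=he_R$ is the unique homomorphism $R\to M$. This follows by cancelling the epimorphisms $e_R$ and $F_Ie_R$.
- **(A3)** Let $x\colon X\to B$. If $\alpha_B\,F_Ix$ factors through $\operatorname{im}x$, then $\operatorname{im}x$ is a subautomaton by diagonal fill-in, so $e_B$ factors through it. In particular, $\operatorname{im}e_B$ is a reachable subautomaton.

### Proof of Lemma 3.4

Put $b=K^*f$ and $b'=K^*(f\,Kx)$, and write $f=g\,Kb$. Then $f\,Kx=g\,K(bx)$ factors through $K\operatorname{coim}(bx)$. Hence $b'\le bx$.

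Let $x\in\mathcal E$. From $b'\le bx\le x$ we get $b'=b''x$ with $b''\in\mathcal E$. Thus $f\,Kx\le Kb''\,Kx$, and (P2) gives $f\le Kb''$. Therefore $b\le b''$ and $bx\le b'$. ∎

### Proof of Proposition 3.5

(1) For a constant functor, $K^*f=\operatorname{coim}(X\to1)$, and stability is immediate. For a left adjoint, $f$ factors through $Ke$ iff its transpose $f^@$ factors through $e$. Hence $K^*f=\operatorname{coim}f^@$. Stability follows from $(f\,Kx)^@=f^@x$.

(2) The morphism $[f,f']$ factors through $Ke+K'e$ iff $f\le Ke$ and $f'\le K'e$. Its cobase is therefore $\operatorname{coim}\langle K^*f,K'^*f'\rangle$. For composites,
$$f\le KK'e\iff K^*f\le K'e\iff K'^*(K^*f)\le e .$$
Both formulas preserve stability.

(3) In these categories $\mathcal E$ is the class of epimorphisms, so $\otimes$ preserves it. Moreover, $[e,Y]\in\mathcal M$ for surjective $e$. Let $f\colon KX\otimes K'X\to Y$ have transposes $f_1\colon KX\to[K'X,Y]$ and $f_2\colon K'X\to[KX,Y]$. If $f\le Ke\otimes K'e$, then $f_1\le Ke$ and $f_2\le K'e$.

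Conversely, $f_1\le Ke$ gives $f=g\,(Ke\otimes\mathrm{id})$ for some $g$. Then $f_2=[Ke,Y]\,g_2\approx g_2$, where $g_2$ is the corresponding transpose of $g$. If also $f_2\le K'e$, then $g$ factors through $\mathrm{id}\otimes K'e$. Hence the cobase of $f$ is $\operatorname{coim}\langle K^*f_1,K'^*f_2\rangle$. ∎

### Proof of Theorem 3.7

(1) Given $L$, put $b_0=\operatorname{coim}L$, $b_{k+1}=F_I^*(b_k\alpha_A)$ and $b=\operatorname{coim}\langle b_k\rangle_{k}$. Then $b_k\alpha_A\le F_Ib_{k+1}\le F_Ib$ for all $k$, so $b\alpha_A\le F_Ib$. Also $L\le b$. By (A1), $b=e_M$ for a reachable automaton $M$ accepting $L$.

Let $R$ be a reachable automaton accepting $L$. Then $b_0\le e_R$. If $b_k\le e_R$, then
$$b_k\alpha_A\le e_R\alpha_A=\alpha_R\,F_Ie_R\le F_Ie_R,$$
so $b_{k+1}\le e_R$. Thus $b\le e_R$, and (A2) applies.

(2) Let $f\colon FX\to Y$, and put $I=X$ and $O=Y$. Choose global elements of $X$ and $Y$, and write $x_0,y_0$ for the constant morphisms they induce. Given a quotient $e\colon X\twoheadrightarrow Z$ with $f=g\,Fe$, define an automaton $Q_e$ on $Z\times Y$ by
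$$i_{Q_e}=\langle e,y_0\rangle,\qquad \delta_{Q_e}=\langle ex_0,\ g\,F\pi_1\rangle,\qquad f_{Q_e}=\pi_2 .$$
Then $e\times\mathrm{id}\colon Q_{\mathrm{id}}\to Q_e$ is a homomorphism, so all $Q_e$ accept the same language $L$. Let $M=\mathsf{Min}(L)$. The reachable part of $Q_e$ maps to $M$, whence $i_M\le i_{Q_e}\le e$.

The composite $f_B\,\delta_B\,Fi_B$ equals $L\,\delta_A\,Fi_A$ for every automaton $B$ accepting $L$, and it equals $f$ for $B=Q_{\mathrm{id}}$. Taking $B=M$ shows $f\le F\operatorname{coim}i_M$. Hence $\operatorname{coim}i_M$ is the cobase of $f$. ∎

### Proof of Lemma 4.6

For an automaton $B$ and $x\colon X\to B$, put $x^\sharp=[x,\alpha_B\,F_Ix]\colon PX\to B$. (This operation also occurs in the test suites of [13].) Naturality of $\kappa$, Lemma 3.4 and Proposition 3.5(2) give, respectively:

- **(R1)** $\operatorname{row}_t(hx)=\operatorname{row}_t(x)$ for every automata homomorphism $h$.
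- **(R2)** $\operatorname{row}_t(xy)\le\operatorname{row}_t(x)\,y$, with $\approx$ if $y\in\mathcal E$ or $K$ is stable. In particular, $\operatorname{row}_t(x)\le x$.
- **(R3)** $\operatorname{row}_{t^+}(x)\approx P^*\operatorname{row}_t(x^\sharp)$.

If $\operatorname{row}_{t^+}(x)\le e$ for a quotient $e$, then $\operatorname{row}_t(x^\sharp)\le Pe$ by (R3). Restricting along the two coproduct injections and using (R2), we obtain
$$\operatorname{row}_t(x)\le e\qquad\text{and}\qquad\operatorname{row}_t(\alpha_B\,F_Ix)\le F_Ie. \tag{1}$$
The first inequality shows that $t^+$ refines $t$.

Suppose that the pair is closed and $\operatorname{row}_{t^+}(\bar s_A)\,\sigma\le r\sigma$. Then $\operatorname{row}_{t^+}(s_A)\le r\sigma$ by (R2). The second inequality in (1) gives $r\le F_I(r\sigma)$, so the pair is consistent. Thus $t^+$ is a valid choice in "Extend $t$". The choice $\sigma_1=\mathrm{id}$ is valid in "Extend $S$" because $r\in\mathcal E$ and $r\sigma\notin\mathcal E$.

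Recursiveness of $S'$ follows by a standard argument (cf. [9]). Suppose $x=\alpha_B\,F_I(x\sigma_0)\,\sigma_1$. Precomposing with $\sigma_0$ shows $x\sigma_0=s_B$, so $x=\bar s_B\sigma_1$. Conversely, this $x$ satisfies $x\sigma_0=s_B$ and hence solves the equation. ∎

### Proof of Theorems 4.7 and 4.8

Since $e_Q$ is an automata homomorphism, (R1) and (R2) give
$$r=\operatorname{row}_t(\bar s_Q)\le\bar s_Q. \tag{2}$$

**Lemma A.1.** *A hypothesis $H$ with $L_H=L$ is minimal.*

*Proof.* We have $r\sigma=\alpha_H\,F_I(r\sigma)\,\sigma$, so $s_H=r\sigma$ and $\bar s_H=r$. Since $e_Hs_A=r\sigma\in\mathcal E$, the automaton $H$ is reachable. As $L_H=L$, the morphism $e_H$ is an automata homomorphism. Hence
$$r=\operatorname{row}_t(\bar s_A)=\operatorname{row}_t(r)\approx\operatorname{row}_t(\mathrm{id}_H)\,r,$$
and $\operatorname{row}_t(\mathrm{id}_H)\approx\mathrm{id}_H$ by (P2). For every reachable $R$ accepting $L$ we obtain
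$$e_H\approx\operatorname{row}_t(\mathrm{id}_H)\,e_H\approx\operatorname{row}_t(e_H)=\operatorname{row}_t(\mathrm{id}_A)=\operatorname{row}_t(e_R)\le e_R .$$
Now apply (A2). ∎

**Lemma A.2.** *Every change of $S$ strictly enlarges the subobject $\operatorname{im}s_Q$ of $Q$.*

*Proof.* Consider "Extend $S$". Since $s_Q=s'_Q\sigma_0$, the image does not shrink. Suppose that it stays the same. Then $u=\operatorname{coim}s'_Q$ satisfies $u\sigma_0\in\mathcal E$. By (2), $r\sigma_1\le\bar s_Q\sigma_1=s'_Q$, so $r\sigma_1=gu$ for some $g$. Both $r\sigma_1$ and $r\sigma=gu\sigma_0$ then have image $\operatorname{im}g$. This contradicts the choice of $\sigma_1$.

Now consider a counterexample $(C,\gamma)$, which replaces $s_Q$ by $[s_Q,c_Q]$. Take $(\mathcal E,\mathcal M)$-factorizations $s_Q=vu$ through $U$ and $\bar s_Q=\bar v\bar u$ through $\bar U$. Diagonal fill-in gives $\iota\colon U\to\bar U$ and $\beta\colon F_IU\to\bar U$ with
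$$\bar v\iota=v,\qquad\iota u=\bar u\sigma,\qquad\bar v\beta=\alpha_Q\,F_Iv,\qquad\beta\,F_Iu=\bar u .$$
By (2), $r=g\bar u$ for some $g\colon\bar U\to H$. Substituting this into Definition 4.5 and cancelling the epimorphisms $F_Iu$ and $\bar u$ yields
$$\alpha_H\,F_I(g\iota)=g\beta,\qquad f_Hg=f_Q\bar v .$$

Suppose that the image does not grow, so $c_Q=vy$ for some $y$. Cancelling $\bar v$ in $c_Q=\alpha_Q\,F_Ic_Q\,\gamma$ gives $\iota y=\beta\,F_Iy\,\gamma$. Therefore $g\iota y=\alpha_H\,F_I(g\iota y)\,\gamma$, and $c_H=g\iota y$ by recursiveness. It follows that
$$L_Hc_A=f_Hg\iota y=f_Qvy=Lc_A .$$
This is impossible, since $C$ is a counterexample. ∎

Now let $Q$ be reachable and Noetherian, and write $\operatorname{row}_k$ for $\operatorname{row}_{t_k}$. We define two indices.

*The index $n_0$.* The quotients $b_k=\operatorname{row}_k(\mathrm{id}_Q)$ form an ascending chain, a version of partition refinement as in [11]. The split epimorphism $[\mathrm{id},\alpha_Q]$ lies in $\mathcal E$, so (R3) and (R2) give
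$$b_{k+1}\approx P^*\bigl(b_k[\mathrm{id},\alpha_Q]\bigr).$$
Let $n_0\le n$ be least with $b_{n_0}\approx b_{n_0+1}$, and put $b=b_{n_0}$. The recurrence shows that $b_k\approx b$ for all $k\ge n_0$, and that $b\alpha_Q\le F_Ib$. Also $f_Q\le b$. By (A1), $b\colon Q\twoheadrightarrow M$ is an automata homomorphism.

For $k\ge n_0$ we have $b\approx b_k=\operatorname{row}_k(b)\approx\operatorname{row}_k(\mathrm{id}_M)\,b$, so $\operatorname{row}_k(\mathrm{id}_M)\approx\mathrm{id}_M$. By (R1) and (R2), every $x\colon X\to Q$ therefore satisfies
$$\operatorname{row}_k(x)\approx bx\qquad\text{if } k\ge n_0\text{ and }bx\in\mathcal E. \tag{3}$$

*The index $j(S)$.* Put $x_0=\bar s_Q$ and $x_{i+1}=x_i^\sharp$, so that $x_i\colon P^iF_IS\to Q$. The images of the $x_i$ ascend. If $x_i$ and $x_{i+1}$ have the same image, then $x_i\in\mathcal E$ by (A3) and reachability. Hence there is a least $j=j(S)$ with $x_j\in\mathcal E$, and $j(S)\le m$.

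**Lemma A.3.** *If $(S,t_k)$ is closed and $k\ge j(S)+n_0$, then it is consistent.*

*Proof.* Let $j=j(S)$, and put $\rho_i=\operatorname{row}_{k-i}(x_i)$ for $0\le i\le j$. Then $\rho_0=r$. For $i<j$, (R3) gives $\rho_i\approx P^*\rho_{i+1}$, so
$$\rho_{i+1}=g_i\,P\rho_i\qquad\text{for some } g_i\in\mathcal E .$$
Define $z_i\colon F_IS\to P^iF_IS$ by $z_0=\mathrm{id}$ and $z_{i+1}=\mathsf{inl}\,z_i$. Then $x_iz_i=\bar s_Q$. We claim that
$$\rho_iz_i=w_ir\qquad\text{for some } w_i\in\mathcal E. \tag{4}$$

For $i=0$, take $w_0=\mathrm{id}$. Given (4) for some $i<j$, put $w_{i+1}=g_i\,\mathsf{inl}\,w_i$. Then $\rho_{i+1}z_{i+1}=w_{i+1}r$, and it remains to show $w_{i+1}\in\mathcal E$. Closedness gives $w_ir\sigma\in\mathcal E$, so
$$\rho_{i+1}\,P(z_i\sigma)=g_i\,P(w_ir\sigma)\in\mathcal E .$$
The domain of this morphism is $S+F_IS$. Its first component is $\rho_{i+1}z_{i+1}\sigma=w_{i+1}r\sigma$. For the second component, note that
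$$x_{i+1}\,\mathsf{inr}\,F_I(z_i\sigma)=\alpha_Q\,F_Is_Q=\bar s_Q=x_{i+1}z_{i+1}.$$
Since $\rho_{i+1}\le x_{i+1}$, property (P4) shows that the second component equals $\rho_{i+1}z_{i+1}=w_{i+1}r$. Thus $w_{i+1}[r\sigma,r]\in\mathcal E$, and so $w_{i+1}\in\mathcal E$. This proves (4).

Since $x_j\in\mathcal E$ and $k-j\ge n_0$, the quotients $\rho_j$ and $bx_j$ differ by an isomorphism, by (3). By (4) and closedness, $\rho_jz_j\sigma\in\mathcal E$. Hence
$$s_M=bx_jz_j\sigma\in\mathcal E .$$
It follows that $\bar s_M=b\bar s_Q\in\mathcal E$. By (2) and (3) we may therefore identify $r$ with $\bar s_M$. Then $r=\alpha_M\,F_Is_M=\alpha_M\,F_I(r\sigma)$, which is consistency. ∎

*Proof of Theorem 4.7.* By Lemma A.2, $S$ changes only finitely often, and at most $m$ times. By Lemma A.3, "Extend $t$" is applied to $(S,t_k)$ only if $k<j(S)+n_0$. It is therefore applied only finitely often after the last change of $S$, and at most $m+n$ times in total. So the algorithm terminates, and its output is minimal by Lemma A.1.

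For claim 3, observe that if $x$ has depth at most $N$, then $\alpha_A\,F_Ix$ and $x^\sharp$ have depth at most $N+1$. "Extend $S$" raises the depth of $s_A$ by at most one, and Step (4) raises it to at most the larger of its current value and $d$. Thus $\bar s_A$ always has depth at most $d+m+1$. The table for $t_k$ is $Lx$, where $x$ arises from $\bar s_A$ by $k\le m+n$ applications of $\sharp$. ∎

*Proof of Theorem 4.8.* Lemmas A.1 and A.2 do not use reachability or canonical tests. It remains to bound the calls of "Extend $t$".

In case 1, (2) and (R2) give $r\sigma\approx\operatorname{row}_t(\mathrm{id}_Q)\,s_Q$. Each call strictly increases $r\sigma$ and leaves $S$ unchanged. Hence it strictly increases the quotient $\operatorname{row}_t(\mathrm{id}_Q)$ of $Q$, which does not depend on $S$. This happens only finitely often, and at most $n$ times.

In case 2, consider the run after the last change of $S$. By (2), $r\sigma\le s_Q$, so $r\sigma$ determines a quotient of the Noetherian object $\operatorname{im}s_Q$. Each call strictly increases this quotient. ∎

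### Proof of Proposition 4.11

Let $(S,t_W)$ be closed but not consistent. Put $e=r\sigma$, and let $\pi,\pi'\colon R\to S$ be its kernel pair. The congruence $\ker F_Ie$ is not contained in $\ker r$, so it is not contained in equality of rows.

The functor $F_I$ preserves reflexive coequalizers, and in a variety these are computed in $\mathbf{Set}$. Hence $\ker F_Ie$ is the equivalence relation generated by the pairs $(F_I\pi(z),F_I\pi'(z))$ with $z\in F_IR$. Some column $c\in W$ must separate one such pair. Since $F_I$ is finitary and preserves surjections, the corresponding $z$ has the form $F_I\varphi(w)$ for a homomorphism $\varphi\colon\Phi\{1,\dots,p\}\to R$. Write $\varphi(l)=(y_l,y'_l)$.

We now exchange one argument at a time, as for ordinary trees [16]. Let $\beta_i\colon\Phi\{1,\dots,p\}\to A$ send $l$ to $s_A(y'_l)$ if $l\le i$, and to $s_A(y_l)$ otherwise. The values $L(c(\alpha_A(F_I\beta_i(w))))$ differ for $i=0$ and $i=p$. So they differ for some consecutive indices $i-1$ and $i$.

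Let $c'$ be the one-step context given by $w$, the position $i$, and the elements $\beta_i(l)$ for $l\ne i$. The column $cc'$ separates $\sigma(y_i)$ from $\sigma(y'_i)$, although $r\sigma(y_i)=r\sigma(y'_i)$. Thus $t_{W\cup\{cc'\}}$ is a valid choice.

For the bound, note that each update from $(S,t)$ to $(S',t')$ comes with a coalgebra homomorphism $\iota\colon S\to S'$, namely $\sigma_0$, $\mathrm{id}$ or $\mathsf{inl}$. Since $\bar s'_A\,F_I\iota=\bar s_A$, (R2) gives $r\le r'\,F_I\iota$, whence $r\sigma\le r'\sigma'\iota$. The cardinality of $\operatorname{im}(r\sigma)$ therefore never decreases. It is at most $|Q|$ by (2), and it increases with each call of "Extend $t$". ∎

### Proof of Theorem 4.13

An automaton is a torsion-free abelian group with an initial element, an arbitrary self-map $\tau$, and an output homomorphism to $\mathbb Z$. For $\theta\in\{0,1\}^{\mathbb N}$, define $g_\theta\colon\mathbb Z\to\mathbb Z$ by
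$$g_\theta(x)=\lfloor x/2\rfloor+\sum_{l\ge0}\theta_l\,2^l\,p_l(x),\qquad p_l(x)=\prod_{|i|<2l}(x-i).$$
The sum is finite because $p_l(x)=0$ for $2l>|x|$. Let $Q_\theta=\mathbb Z^2$ have initial element $(1,0)$, output $(x,y)\mapsto y$, and transitions
$$\tau(x,y)=\bigl(g_\theta(x),\ x\bmod2\bigr).$$
Write $e_\theta$ and $L_\theta$ for its reachability morphism and its language.

*The automaton $Q_\theta$ is minimal.* It is reachable, since $(1,0)$ and $\tau(1,0)$ generate $\mathbb Z^2$. If $x-x'$ has $2$-adic valuation $v\ge1$, then $g_\theta(x)-g_\theta(x')$ has valuation $v-1$, because each $p_l(x)-p_l(x')$ is divisible by $x-x'$. Hence any two distinct states have different outputs after some number of applications of $\tau$. For $a,a'\in A$ this gives
$$e_\theta(a)=e_\theta(a')\iff L_\theta(\tau^ka)=L_\theta(\tau^ka')\ \text{ for all }k\ge0. \tag{5}$$
Thus $e_\theta\le e_R$ for every automaton $R$ accepting $L_\theta$, and (A2) applies.

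*The languages are distinct.* By (5), $L_\theta$ determines the kernel of $e_\theta$. Let $a_0$ be the initial element of $A$. Then $g_\theta(2l)$ is the unique integer $z$ with $e_\theta(\tau(2l\,a_0))=e_\theta(z\,a_0)$. These values determine $\theta$ inductively, since $p_l(2l)\ne0$ and $p_{l'}(2l)=0$ for $l'>l$.

*Finite depth reveals only finitely many bits.* We show by induction on $N$, for all $k\ge0$, that if $\theta$ and $\theta'$ agree at all indices below $k+N$, then
$$e_\theta j_N\equiv e_{\theta'}j_N\pmod{2^k\mathbb Z\times0}.$$
The case $N=0$ is trivial. The group $F_I^{N+1}0$ is generated by the initial element and one generator for each $a\in F_I^N0$. The map $e_\theta j_{N+1}$ sends the latter generator to $\tau(e_\theta j_N(a))$. By the induction hypothesis for $k+1$, the first coordinates $x,x'$ of $e_\theta j_N(a)$ and $e_{\theta'}j_N(a)$ are congruent modulo $2^{k+1}$. They therefore have the same parity, and $g_\theta(x)\equiv g_{\theta'}(x')\pmod{2^k}$. This completes the induction. Taking $k=0$ shows that $L_\theta j_N$ depends only on $\theta_0,\dots,\theta_{N-1}$.

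As $\theta$ varies, each membership query thus has finitely many possible answers. Each equivalence query has countably many, namely "yes" or a number $N$. A deterministic learner therefore has only countably many terminating runs on these targets, and the output of each run is correct for at most one $\theta$. ∎
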